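# Instance-optimality in Probability for ℓ₁-Minimization: a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\Phi$ be an $n\times N$ matrix whose entries are independent copies of $r/\sqrt n$, where $\mathbb Er=0$ and $\mathbb Er^2=1$, and let $\bar x$ be a vector of least $\ell_1$-norm with $\Phi\bar x=\Phi x$. DeVore, Petrova and Wojtaszczyk proved that if $r$ is symmetric and $\Phi$ has the concentration of measure property, then for each $x\in\mathbb R^N$ and $1\le k\le an/\log_2(N/n)$,

$$\|x-\bar x\|_2\le C\inf\{\|x-z\|_2:\ \#\operatorname{supp}z\le k\}$$

with high probability. We give a short proof of this theorem. Its main difficulty is to show that the image of the $\ell_1$ ball under $\Phi$ contains the intersection of a cube with a large Euclidean ball. We obtain this by applying Hölder's inequality to a Riesz product and taking a union bound over the vertices of a polytope. The argument does not need symmetry, and it gives all these matrices the probability estimate which the original paper obtains in the Bernoulli case.

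## 1 Introduction

In compressed sensing, a vector $x\in\mathbb R^N$ is observed through $y=\Phi x$, where $\Phi$ is an $n\times N$ matrix with $n<N$. The standard way to approximate $x$ from these data is the $\ell_1$-minimization decoder

$$\Delta(y)\in\operatorname*{argmin}_{\Phi w=y}\|w\|_1. \tag{1.1}$$

Our statements hold for every choice of minimizer. The error of this decoder is compared with

$$\sigma_k(x):=\inf_{z\in\Sigma_k}\|x-z\|_2,$$

where $\Sigma_k$ is the set of vectors with at most $k$ nonzero entries. One would like to have

$$\|x-\Delta(\Phi x)\|_2\le C\sigma_k(x) \tag{1.2}$$

for $k$ as large as a multiple of $n/\log(N/n)$.

Cohen, Dahmen and DeVore [5] showed that a single matrix cannot give (1.2) for all $x$, even when $k=1$, unless $n$ is proportional to $N$. One asks instead for *instance-optimality in probability*: $\Phi$ is random, and (1.2) holds with high probability for each fixed $x$. Wojtaszczyk [19] proved this for Gaussian matrices. DeVore, Petrova and Wojtaszczyk proved it for Bernoulli matrices [6, Theorem 4.2], and then for all matrices with independent, identically distributed, symmetric entries that satisfy a concentration inequality [6, Theorem 5.1]. A textbook treatment is in [9, Chapter 11].

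The hard part of these proofs is geometric. With high probability, the absolute convex hull of the columns of $\sqrt n\,\Phi$ contains a fixed multiple of

$$\{u\in\mathbb R^n:\ \|u\|_\infty\le1,\ \|u\|_2\le\sqrt{\log(N/n)}\}. \tag{1.3}$$

This is due to Giannopoulos and Hartzoulaki [10] for Bernoulli matrices with $N\ge n(\log n)^2$, and to Litvak, Pajor, Rudelson and Tomczak-Jaegermann [15] for subgaussian matrices. It was extended to heavy tails in [12].

The simplest complete proof known to us for general entries is that of Mendelson [16]. It has two steps.

* The first step is a lower tail estimate for one linear form. Following Montgomery-Smith [17], the norm dual to (1.3) is described through a partition of the coordinates, and the Khintchine and Paley–Zygmund inequalities are applied on each block.
* The second step passes to all linear forms. It uses a net, Talagrand's concentration inequality, symmetrization and contraction.

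The second step has since been treated for general distributions, by Vapnik–Chervonenkis theory [11, 18] and by a combinatorial argument [13]. Those results produce a body defined by tail probabilities, so the first step is still needed to reach (1.3).

The aim of this note is to carry out both steps directly. For the first, we write down a probability density under which the mean of a column is a fixed multiple of a prescribed vector $u$, and apply Hölder's inequality once. The dual norm never has to be described. For the second, we test only the vertices of a polytope. Each vertex is determined by at most $n$ columns, so the remaining columns are independent of it, and there is no approximation error to control.

Both devices are old. The density is a Riesz product, the classical tool for bounding lacunary and Rademacher sums from below by duality [20]. (For other short proofs of Montgomery-Smith's inequalities for random signs, see Hitczenko and Kwapień [14].) The vertex count is the polar form of the facet count of Dyer, Füredi and McDiarmid [7]. It is known in learning theory as sample compression [8], and a related count appears in [13]. Our contribution is to combine the two into a short proof of the full theorem.

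Section 2 collects the routine consequences of concentration. Section 3 proves the geometric property, and Section 4 deduces the main result, Theorem 4.1. Section 5 contains some remarks. Apart from textbook facts, the only result quoted in the proof is the restricted isometry property from [2], which is also quoted in [6].

## 2 Preliminary results and notation

Let $r$ be a real random variable with $\mathbb Er=0$ and $\mathbb Er^2=1$. The entries of the $n\times N$ matrix $\Phi$ are independent copies of $r/\sqrt n$. We write $\log$ for the logarithm to base 2, and set

$$L:=\log(N/n),\qquad \beta:=\tfrac12\,\mathbb E|r|\in(0,\tfrac12].$$

The vector $h_T$ agrees with $h$ on the index set $T$ and vanishes elsewhere. Our hypothesis is that of [6], without symmetry.

**Concentration of Measure Property (CMP):** *There are constants $C_0$ and $c_0(\delta)>0$ such that, for all $n,N$, all $x\in\mathbb R^N$ and all $0<\delta<1$,*

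$$\Pr\Big(\big|\|\Phi x\|_2^2-\|x\|_2^2\big|>\delta\|x\|_2^2\Big)\le C_0e^{-c_0(\delta)n}. \tag{2.1}$$

For Bernoulli matrices ($r=\pm1$), this holds with $C_0=2$ and $c_0(\delta)=\delta^2/4-\delta^3/6$, see [1].

From now on $N\ge2n$. We use [2, Theorem 5.2] in the same form as [6].

**Restricted Isometry Property (RIP):** *If the CMP holds, there are $\tilde a,\tilde c_1,\tilde C_1>0$, depending only on its constants, such that for $1\le k\le\tilde an/L$, with probability at least $1-\tilde C_1e^{-\tilde c_1n}$,*

$$\tfrac34\|z\|_2\le\|\Phi z\|_2\le\tfrac54\|z\|_2\quad\text{for all } z\in\Sigma_{2k}. \tag{2.2}$$

We need two standard lemmas. The first locates the image of a fixed vector. Its proof begins with an observation from [6, Lemma 5.3].

**Lemma 2.1** *Assume the CMP. There is $K\ge1$, depending only on $C_0$ and $c_0(1/2)$, such that $\beta\ge1/K$ and, for each $x\in\mathbb R^N$, the inequalities*

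$$\|\Phi x\|_2\le\sqrt{3/2}\,\|x\|_2,\qquad \|\Phi x\|_\infty\le\frac K{\sqrt L}\|x\|_2 \tag{2.3}$$

*hold outside an event of probability at most $C_0e^{-c_0(1/2)n}+2ne^{-n/(2L)}$.*

**Proof:** Apply (2.1) with $\delta=1/2$ to a coordinate vector and a matrix with $m$ rows. This gives $\Pr(r^2>3m/2)\le C_0e^{-c_0(1/2)m}$ for all $m\ge1$, so $r$ has subgaussian tails. Since $\mathbb Er=0$, there is $K\ge1$, depending only on the two constants, such that

$$\mathbb Er^4\le K^2/4,\qquad \mathbb Ee^{sr}\le e^{K^2s^2/2},\quad s\in\mathbb R;$$

see [9, Section 7.4]. Hölder's inequality gives $1=(\mathbb Er^2)^3\le(\mathbb E|r|)^2\,\mathbb Er^4\le\beta^2K^2$.

Let $\|x\|_2=1$. By independence, $\mathbb Ee^{s(\Phi x)_i}\le e^{K^2s^2/(2n)}$, and Markov's inequality yields

$$\Pr\big(|(\Phi x)_i|>K/\sqrt L\big)\le2e^{-n/(2L)}.$$

We sum over $i$, and use (2.1) for the first inequality in (2.3). □

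The second lemma is deterministic. Estimates of this form appear in [9, Chapter 4], and the argument follows Cai and Zhang [3].

**Lemma 2.2** *Suppose that $\Phi$ satisfies (2.2). If $v\in\Sigma_k$, $D\ge0$ and $\|w\|_1\le\|v\|_1+D$, then*

$$\|w-v\|_2\le40\,\|\Phi(w-v)\|_2+17\,D/\sqrt k. \tag{2.4}$$

**Proof:** Let $h:=w-v$, let $S$ be the support of $v$, and let $T$ index $k$ entries of $h$ of largest modulus. Put $A:=\|h_T\|_2+D/\sqrt k$. Then $\|h_{T^c}\|_\infty\le A/\sqrt k$ and

$$\|h_{T^c}\|_1\le\|h_{S^c}\|_1=\|w\|_1-\|w_S\|_1\le\|h_S\|_1+D\le\sqrt k\,A.$$

In particular, $\|h_{T^c}\|_2\le A$.

Among the vectors supported in $T^c$ that obey these $\ell_\infty$ and $\ell_1$ bounds, a linear functional is maximized by placing $\pm A/\sqrt k$ at its (at most) $k$ coefficients of largest modulus. Such a maximizer lies in $\Sigma_k$ and has $\ell_2$-norm at most $A$. For disjointly supported unit vectors $a,b\in\Sigma_k$, applying (2.2) to $a\pm b$ gives

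$$|\langle\Phi a,\Phi b\rangle|\le\tfrac24\big(\tfrac{25}{16}-\tfrac9{16}\big)=\tfrac12.$$

Hence $|\langle\Phi h_T,\Phi h_{T^c}\rangle|\le\frac12A\|h_T\|_2$, and

$$\tfrac9{16}\|h_T\|_2^2\le\langle\Phi h_T,\Phi h-\Phi h_{T^c}\rangle\le\|h_T\|_2\big(\tfrac54\|\Phi h\|_2+\tfrac12A\big).$$

This gives $\|h_T\|_2\le20\|\Phi h\|_2+8D/\sqrt k$. Since $\|h\|_2\le\|h_T\|_2+A$, we obtain (2.4). □

## 3 The geometric mapping property

This section uses only $\mathbb Er=0$ and $\mathbb Er^2=1$. Let $X_1,\dots,X_N$ be the columns of $\sqrt n\,\Phi$. They are independent copies of $X=(r_1,\dots,r_n)$, where the $r_i$ are independent copies of $r$. For $t\ge1$, define

$$U_t:=\{u\in\mathbb R^n:\ \|u\|_\infty\le1,\ \|u\|_2\le t\},\qquad H(\lambda):=\max_{u\in U_t}\langle\lambda,u\rangle.$$

The function $H$ is a norm. Since $U_t$ contains the Euclidean unit ball,

$$\|\lambda\|_2\le H(\lambda). \tag{3.1}$$

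**Lemma 3.1** *If $H(\lambda)>2/\beta$, then*

$$\Pr(\langle\lambda,X\rangle>1)\ge p_t:=(\beta/2)^4e^{-11t^2}.$$

**Proof:** Choose $u\in U_t$ with $\langle\lambda,u\rangle=H(\lambda)$. The variables $g_i:=\frac12(\operatorname{sign}r_i-\mathbb E\operatorname{sign}r_i)$ satisfy $|g_i|\le1$, $\mathbb Eg_i=0$ and $\mathbb E(g_ir_i)=\beta$. The Riesz product

$$f:=\prod_{i=1}^n(1+u_ig_i)$$

is nonnegative because $\|u\|_\infty\le1$. By independence, and since $(1+s)^4\le1+4s+11s^2$ for $|s|\le1$,

$$\mathbb Ef=1,\qquad \mathbb E(fX)=\beta u,\qquad \mathbb Ef^4\le\prod_{i=1}^n(1+11u_i^2)\le e^{11t^2}.$$

Let $\xi:=\langle\lambda,X\rangle$, so that $(\mathbb E\xi^2)^{1/2}=\|\lambda\|_2\le H(\lambda)$. Hölder's inequality with exponents $4,2,4$ gives

$$\beta H(\lambda)=\mathbb E(f\xi)\le1+\mathbb E\big(f\,\xi\,\mathbf 1_{\{\xi>1\}}\big)\le1+H(\lambda)\big(e^{11t^2}\Pr(\xi>1)\big)^{1/4}.$$

Since $1<\beta H(\lambda)/2$, the lemma follows. □

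**Theorem 3.2** *Let $N\ge2n$ and $t\ge1$. Outside an event of probability at most*

$$(2eN/n)^n\,e^{-p_tN/2}, \tag{3.2}$$

*every $u\in U_t$ can be written as $u=\sqrt n\,\Phi z$ with $\|z\|_1\le2/\beta$. If $L\ge L_0:=64+16\log(1/\beta)$ and $t=\sqrt L/8$, then (3.2) is at most $e^{-\sqrt{Nn}}$.*

**Proof:** Let $Q\subset\mathbb R^n$ be the bounded polytope defined by the $N+2n$ inequalities

$$\langle\lambda,X_j\rangle\le1\quad(1\le j\le N),\qquad \pm\lambda_i\le3/\beta\quad(1\le i\le n). \tag{3.3}$$

Suppose that some $u\in U_t$ has no representation of the required kind. Then $\beta u/2\notin\operatorname{conv}\{0,X_1,\dots,X_N\}$. By separation, there is $\lambda$ with $\langle\lambda,X_j\rangle\le1<\langle\lambda,\beta u/2\rangle$ for all $j$. After shrinking $\lambda$ if necessary, we have $2/\beta<H(\lambda)\le3/\beta$, and then $\lambda\in Q$ by (3.1). As $H$ is convex, it exceeds $2/\beta$ at some vertex of $Q$.

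We bound the probability that such a vertex exists. Fix a choice $I$ of $n$ of the inequalities (3.3). Let $\lambda_I$ be the solution of the corresponding $n$ equations, with $\lambda_I:=0$ if the system is singular. Every vertex of $Q$ is one of the $\lambda_I$.

Condition on the at most $n$ columns that occur in $I$. This fixes $\lambda_I$. If $H(\lambda_I)>2/\beta$, then by Lemma 3.1 each of the other columns, independently, violates $\langle\lambda_I,X_j\rangle\le1$ with probability at least $p_t$. Therefore

$$\Pr\big(\lambda_I\in Q,\ H(\lambda_I)>2/\beta\big)\le(1-p_t)^{N-n}\le e^{-p_tN/2}.$$

There are $\binom{N+2n}n\le(2eN/n)^n$ choices of $I$, which proves (3.2).

Finally, let $L\ge L_0$ and $t=\sqrt L/8$, so that $t\ge1$. Since $e^{11/64}<2^{1/4}$,

$$p_t\ge(\beta/2)^4\,2^{-L/4}\ge6\cdot2^{-L/2}=6\sqrt{n/N}.$$

Also $\ln(2es)\le2\sqrt s$ for $s>0$, because $\ln s\le2\sqrt s-2$. Thus (3.2) is at most $e^{2\sqrt{Nn}-3\sqrt{Nn}}$. □

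## 4 Instance-optimality

**Theorem 4.1** *Assume the CMP, and let $\tilde a,\tilde c_1,\tilde C_1$ be the constants of the RIP. There is a constant $C$, depending only on $\tilde a$ and the constants of the CMP, with the following property. If $N\ge2n$, $x\in\mathbb R^N$ and $1\le k\le\tilde an/\log(N/n)$, then*

$$\|x-\Delta(\Phi x)\|_2\le C\sigma_k(x) \tag{4.1}$$

*outside an event of probability at most*

$$\tilde C_1e^{-\tilde c_1n}+e^{-\sqrt{Nn}}+C_0e^{-c_0(1/2)n}+2ne^{-\frac n{2\log(N/n)}}. \tag{4.2}$$

**Proof:** Since $\sigma_k(x)$ is nonincreasing in $k$, we may take $k=\lfloor\tilde an/L\rfloor\ge\tilde an/(2L)$. Choose $v\in\Sigma_k$ with $\|x-v\|_2=\sigma:=\sigma_k(x)$, and put $y:=\Phi(x-v)$. Outside an event of probability at most (4.2), the following all hold:

* the inequalities (2.2);
* the inequalities (2.3) for the vector $x-v$;
* if $L\ge L_0$, the conclusion of Theorem 3.2 with $t=\sqrt L/8$.

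We claim that there is then a vector $z$ with

$$\Phi z=y,\qquad \|z\|_1\le C_1\sqrt{n/L}\;\sigma,\qquad C_1:=\max\Big\{\sqrt{L_02^{L_0}},\ 20K/\beta\Big\}. \tag{4.3}$$

If $L<L_0$ or $\sigma=0$, take $z:=x-v$ and use $\|z\|_1\le\sqrt N\sigma=\sqrt{n2^L}\,\sigma$. Otherwise, (2.3) shows that $u:=\sqrt L\,y/(10K\sigma)$ belongs to $U_{\sqrt L/8}$. Hence $u=\sqrt n\,\Phi z'$ with $\|z'\|_1\le2/\beta$, and $z:=10K\sigma\sqrt{n/L}\,z'$ satisfies (4.3).

Let $\bar x:=\Delta(\Phi x)$. Since $\Phi(v+z)=\Phi x$, minimality gives $\|\bar x\|_1\le\|v\|_1+\|z\|_1$. Also $\Phi(\bar x-v)=y$ and $\|y\|_2\le\sqrt{3/2}\,\sigma$. By Lemma 2.2,

$$\|x-\bar x\|_2\le\sigma+40\|y\|_2+17\|z\|_1/\sqrt k\le\big(50+17C_1\sqrt{2/\tilde a}\big)\sigma.$$

As $\beta\ge1/K$, the constant $C_1$ is bounded in terms of $K$ alone. □

**Remark 4.2** *Theorem 4.1 contains both instance-optimality theorems of [6], with the same range of $k$. Theorem 5.1 of [6] assumes in addition that $r$ is symmetric and that $N\ge(\ln6)^2n$. Its probability bound is (4.2) with the last term replaced by the larger quantity $2ne^{-\sqrt n/(4M\log(N/n))}$, where $M\ge1$. For Bernoulli matrices, $C_0=2$ and $c_0(1/2)=1/24$, and (4.2) is exactly the bound of [6, Theorem 4.2].*

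## 5 Remarks

Theorem 3.2 requires no concentration, so it also gives the heavy-tailed inclusion of [12], in the form stated in [16, Theorem 1.5]. Given $0<\alpha<1$, take $t^2=\frac\alpha{22}\ln(N/n)$, so that $p_t=(\beta/2)^4(n/N)^{\alpha/2}$. Once $N/n$ exceeds a constant depending on $\alpha$ and $\beta$, we have $t\ge1$, and (3.2) shows that

$$\tfrac\beta2\,U_t\subset\operatorname{conv}\{\pm X_1,\dots,\pm X_N\}$$

with probability at least $1-\exp(-N^{1-\alpha}n^\alpha)$. The small-ball condition $\Pr(|r|>\kappa)\ge\delta$ assumed in [16] gives $\beta\ge\kappa\delta/2$. The argument of [16] shows moreover that each linear form is large on many columns, which is not needed here.

In [6], the vector $z$ of (4.3) must also be bounded in $\ell_2$, after which the recovery theorem of Candès [4] is applied to $v+z$. Lemma 2.2 replaces both steps and works directly with the constants in (2.2).

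We have chosen numerical constants to keep the verification short. The resulting value of $C$ is very large, and we have not tried to reduce it.
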